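# Independent subfamilies of eigenvalues for complex Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of an $n\times n$ complex Ginibre matrix repel one another, yet O'Rourke and Williams showed that a few of them, chosen uniformly at random, contribute to a linear statistic as independent points would. We ask how many eigenvalues can be independent, up to an error $o(1)$ in total variation, when the choice is randomized and may depend on the matrix. For independent uniform points on the disk the threshold is $n^{3/4}$, and we compute the limiting error at this scale. When the points may have different distributions, there is a sharp threshold at $\kappa n/\sqrt{\log n}$, where $\kappa\in(0.95,1]$ is the value of a packing problem for torsional rigidity.

The couplings are built sequentially from negative association. Along the way we obtain a lower bound for Ginibre hole probabilities that is uniform over bounded Borel sets of a given area.

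## 1. Introduction

Let $G_n$ be an $n\times n$ matrix whose entries are independent standard complex normal random variables. By the circular law, the empirical spectral measure of $G_n/\sqrt n$ converges to $\mu_{\rm disk}$, the uniform probability measure on the unit disk. The eigenvalues are nevertheless far from an independent sample. For instance, their smooth linear statistics have bounded variance.

O'Rourke and Williams [16] studied linear statistics from which $K$ uniformly chosen eigenvalues have been removed, for a class of independent-entry matrices that includes $G_n$. For $K=O(n^{1/4-\varepsilon})$ and Lipschitz $f$, they proved that the centered sum of $f$ over the removed eigenvalues has the same limit law as the centered sum of $f$ over $K$ independent points with law $\mu_{\rm disk}$. Because their choice is uniform, the ordering of the eigenvalues plays no role.

Here we optimize over the ordering, and we ask for independence of the eigenvalues themselves. *How large can $K$ be if, in a suitable random ordering, the first $K$ eigenvalues are asymptotically independent in total variation?*

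Certain functions of the eigenvalues are known to be independent in a suitable ordering: the moduli, by Kostlan [12], and sufficiently high powers [11, 4]. The closest result we know for the points themselves is due to Lyons and Steif [15], who determined which Bernoulli product measures are dominated by a stationary determinantal process on $\mathbb Z^d$. Domination in the opposite direction, by a Poisson process, was studied by Georgii and Yoo [8]. We are not aware of earlier work on the question above.

### 1.1. The model and notation

**Definition 1.1** (Embedding probability). For probability measures $\mu_1,\dots,\mu_K$ on $\mathbb C$, let
$$P_n(\mu_1,\dots,\mu_K):=\sup\mathbb P\big(Y_1,\dots,Y_K\text{ are distinct eigenvalues of }G_n/\sqrt n\big),$$
where the supremum is over all couplings of $G_n$ with $(Y_1,\dots,Y_K)\sim\mu_1\otimes\dots\otimes\mu_K$.

By maximal coupling, for $K\le n$ the number $1-P_n$ is the infimum, over randomized orderings of the spectrum, of the total variation distance between the law of the first $K$ eigenvalues and $\mu_1\otimes\dots\otimes\mu_K$.

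We write $dA=d^2z/\pi$, and *area* means $A$-measure. The disk with center $z$ and radius $r$ is $D(z,r)$, and $D_n:=D(0,\sqrt n)$. Both $U\ll V$ and $V\gg U$ mean $U=O(V)$. An event holds *with high probability* if its probability tends to one. For a kernel $Q$ and a finite set $S$, we write $Q_S$ for the matrix $(Q(x,y))_{x,y\in S}$.

In the proofs we work with the unscaled spectrum $\Lambda_n$ of $G_n$. It is determinantal with respect to $dA$ [9], with kernel
$$\Pi_n(z,w)=\sum_{k=0}^{n-1}\varphi_k(z)\overline{\varphi_k(w)},\qquad \varphi_k(z)=\frac{z^k}{\sqrt{k!}}e^{-|z|^2/2}.$$
The kernel $\Pi_\infty$ defines the translation invariant infinite Ginibre process $\Lambda_\infty$.

### 1.2. Independent eigenvalues

We begin with identically distributed points. Let $\Xi_\theta$ be the product of a Poisson$(\theta)$ number of independent uniform variables on $[0,1]$, and set
$$\Psi(\theta):=\mathbb E\min\{1,e^{\theta/2}\,\Xi_\theta\}.$$
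This function is continuous, $\Psi(0)=1$, and $0<\Psi(\theta)<1$ for $\theta>0$.

**Theorem 1.2** (Identically distributed eigenvalues). *Let $G_n$ be a complex Ginibre matrix and let $K=K_n$.*

1. *If $K/n^{3/4}\to c\in[0,\infty)$, then $P_n(\mu_{\rm disk},\dots,\mu_{\rm disk})\to\Psi(c^4/2)$.*
2. *If $K/n^{3/4}\to\infty$, then $\sup_\mu P_n(\mu,\dots,\mu)\to0$.*

Many more eigenvalues can be independent if their laws may differ. The *torsional rigidity* of a bounded open set $\Omega$, in the normalization convenient here, is
$$\tau(\Omega):=\sup_{0\ne v\in C_c^\infty(\Omega;\mathbb R)}\frac{8\left(\int v\,dA\right)^2}{\int|\nabla v|^2\,dA}=2\int_\Omega u\,dA,$$
where $u\in H^1_0(\Omega)$ solves $-\Delta u=4$. We put $\tau(\emptyset)=0$. It is classical that $\tau(r\Omega)=r^4\tau(\Omega)$, that $0\le u\le A(\Omega)$, and that $\tau(\Omega)\le A(\Omega)^2$, with equality for disks [17, 21]. Define
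$$\kappa:=\sup\Big\{m\min_{j\le m}\sqrt{\tau(\Omega_j)}\Big\},$$
where the supremum is over all $m\ge1$ and all disjoint open subsets $\Omega_1,\dots,\Omega_m$ of a square of area one.

**Theorem 1.3** (Independent eigenvalues with arbitrary laws). *Let $G_n$ be a complex Ginibre matrix, let $K=K_n$, and fix $\varepsilon>0$.*

1. *If $K\le(\kappa-\varepsilon)n/\sqrt{\log n}$, there are measures $\mu_1,\dots,\mu_K$, depending on $n$, such that $P_n(\mu_1,\dots,\mu_K)\to1$.*
2. *If $K\ge(\kappa+\varepsilon)n/\sqrt{\log n}$, then $\sup_{\mu_1,\dots,\mu_K}P_n(\mu_1,\dots,\mu_K)\to0$.*

*Moreover, $0.95<(\pi/\sqrt{12})^{1/2}\le\kappa\le1$.*

Whenever $P_n\to1$, the partial linear statistic over the chosen eigenvalues equals $\sum_jf(Y_j)$ with high probability, simultaneously for all functions $f$.

The two theorems are linked. In the construction for Theorem 1.3, each $Y_j$ has a private cell. A large cell $\Omega$ contains no eigenvalue with probability about $e^{-\tau(\Omega)/4}$, and in that case $Y_j$ must go elsewhere. By Theorem 1.2, a shared region can receive about $n^{3/4}$ such points. Each cell may therefore be empty with probability about $n^{-1/4}$, which leads to cells with $\tau\approx\log n$.

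**Remark 1.4.** Uniformly chosen eigenvalues are within $o(1)$ of $\mu_{\rm disk}^{\otimes K}$ precisely when $K=o(\sqrt n)$. Indeed, by Hadamard's inequality their joint density is at most $n^K(n-K)!/n!$ times the product of its marginals, and each marginal is within $O(n^{-1/2})$ of $\mu_{\rm disk}$. Conversely, order $\sqrt n$ eigenvalues lie outside the disk.

**Remark 1.5.** We do not determine $\kappa$ exactly. The lower bound comes from the hexagonal tiling; for related partition problems see [7]. We also treat only Gaussian entries. Some regularity is necessary, since for a discrete entry distribution the eigenvalues lie in a countable set and Theorem 1.2(1) fails even for $K=1$.

### 1.3. Hole probabilities for arbitrary sets

The measures in Theorem 1.3(2) are arbitrary, so we need hole probabilities for sets with no regularity. Given a bounded Borel set $T$, call a closed square of the grid $\mathbb Z^2$ *full* if $T$ covers more than half of it. Let $T^\circ$ be the interior of the union of the full squares.

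**Theorem 1.6** (Hole probability bound). *There is an absolute constant $C$ such that, for all $n\ge1$, all $a\ge16$, and all bounded Borel sets $T$ with $A(T)\le a$,*
$$-\log\mathbb P(\Lambda_n\cap T=\emptyset)\le\frac14\tau(T^\circ)+Ca^2\frac{\log\log a}{\log a}.$$

The leading asymptotics of the hole probability were found by Shirai [19] for disks, and by Adhikari and Reddy [1] for dilates of a fixed open set satisfying a regularity condition. Their constant, written in [1] in terms of balayage, equals $\tau/4$. The new feature of Theorem 1.6 is its uniformity in $T$.

### 1.4. Overview and outline

Section 2 proves Theorem 1.6. Section 3 proves Theorem 1.2 and then uses both results to prove Theorem 1.3. The appendix contains elementary estimates for $\Pi_n$.

## 2. Proof of Theorem 1.6

Write $\Omega=T^\circ$, so that $A(\Omega)\le2a$, and let $\ell=\log a>2$. Let $u$ solve $-\Delta u=4$ in $\Omega$ and vanish off $\Omega$. Every point of $\Omega^c$ lies in a closed grid square that is not full, and such a square is disjoint from $\Omega$. Hence $u$ is continuous. Also $0\le u\le2a$, and $u+|z|^2$ is subharmonic on $\mathbb C$. We compare the hole probability with $Z(1)$, where
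$$Z(t):=\mathbb E\exp\Big(-t\sum_{\lambda\in\Lambda_n}u(\lambda)\Big).$$

**Step 1: $u$ is small near $\Omega^c$.** Let $x$ be the center of a square that is not full. The maximum principle for $u+|z-x|^2$ on the annulus $1/2<|z-x|<\sqrt a$ gives
$$u(z)\le\frac14+3a\frac{\log(2|z-x|)}{\log(2\sqrt a)}.$$
The same bound is trivial for $|z-x|\ge\sqrt a$. Therefore
$$b:=\sup\{u(z):\operatorname{dist}(z,\Omega^c)\le\ell\}\ll a\frac{\log\log a}{\log a}.\tag{1}$$

**Step 2: a lower bound for $Z(1)$.** We have $-(\log Z)'(t)=\int u\rho_t\,dA$, where the one-point function of the tilted ensemble is
$$\rho_t(z)=\max_{\deg F<n}\frac{|F(z)|^2e^{-|z|^2-tu(z)}}{\int|F(\zeta)|^2e^{-|\zeta|^2-tu(\zeta)}\,dA(\zeta)}.$$
Off $\Omega$ this formula gives $\rho_t\ge\rho_0$. Both functions have integral $n$, so $\int_\Omega\rho_t\,dA\le\int_\Omega\rho_0\,dA\le2a$.

If $D(z,\ell)\subset\Omega$, then on this disk $|\zeta|^2+tu(\zeta)$ equals $(1-t)|\zeta-z|^2$ plus a harmonic function. The submean inequality, used as in [2], gives for $0\le t\le 1$
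$$\rho_t(z)\le\Big(\int_0^{\ell^2}e^{-(1-t)s}\,ds\Big)^{-1}\le1-t+\ell^{-2}.$$
Integrating in $t$, we obtain
$$-\log Z(1)\le\Big(\frac12+\ell^{-2}\Big)\int u\,dA+2ab\le\frac{\tau(\Omega)}4+\frac{4a^2}{\ell^2}+2ab.\tag{2}$$

**Step 3: comparison of quadratic forms.** Let $F\neq0$ be a polynomial and put $w=\log|F|^2-|z|^2$. The function $w-u$ is subharmonic in $\Omega$ and tends to $-\infty$ at infinity. It therefore attains its maximum $m_0$ at a point $z_0\notin\Omega$.

On $D(z_0,2)$ the function $m_0+b-w$ is nonnegative. Its average there is at most $b+2$, because $\Delta w\ge-4$ and $w(z_0)=m_0$. By Markov's inequality, it exceeds $16\pi(b+2)$ on a set of Lebesgue measure at most $1/4$. The disk contains a square that is not full, so its intersection with $T^c$ has Lebesgue measure at least $1/2$. Thus
$$\int_{T^c}e^w\,dA\ge\frac1{4\pi}e^{m_0-16\pi(b+2)}.$$
It follows that
$$\int e^{w-u}\,dA\le\int_{T^c}e^w\,dA+ae^{m_0}\le\Gamma\int_{T^c}e^w\,dA,\qquad \Gamma:=1+4\pi ae^{16\pi(b+2)}.\tag{3}$$

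Let $\alpha_k$ and $\beta_k$ be the increasingly ordered eigenvalues of the Gram matrices of $\varphi_0,\dots,\varphi_{n-1}$ in $L^2(\mathbf 1_{T^c}dA)$ and $L^2(e^{-u}dA)$. They lie in $[0,1]$. By Andréief's identity, the hole probability is $\prod\alpha_k$, and $Z(1)=\prod\beta_k$. By (3) and the min-max principle, $\alpha_k\ge\beta_k/\Gamma$.

Since $\sum(1-\alpha_k)\le a$, at most $2a$ of the $\alpha_k$ are below $1/2$, and the others have product at least $e^{-2a}$. Consequently
$$\mathbb P(\Lambda_n\cap T=\emptyset)\ge e^{-2a}\,\Gamma^{-2a}Z(1).$$
Together with (1) and (2), this proves the theorem. ∎

## 3. Proof of Theorems 1.2 and 1.3

### 3.1. Tools

We use the following facts about a determinantal process $X$ whose kernel $Q$ is a locally trace-class positive contraction; see [14] and, for (D1) in the continuum, [10].

- **(D1)** If $Q\le Q'$, the two processes can be coupled so that $X\subset X'$.
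- **(D2)** $X$ is negatively associated: increasing functions of the restrictions of $X$ to disjoint sets are nonpositively correlated.
- **(D3)** On a finite set, $\mathbb P(X\cap B=\emptyset)=\det(I-Q_B)\le e^{-\operatorname{tr}Q_B}$. Given $Y\subset X$, the set $X\setminus Y$ is determinantal, and its kernel is the Schur complement of $Q_Y$. If $\|Q\|<1$, then $\mathbb P(X=H)$ is proportional to $\det L_H$, where $L=Q(I-Q)^{-1}$.

We also use monotonicity of Schur complements. For positive semidefinite $Q$ and disjoint sets $J,B$, the ratio $\det Q_{J\cup B}/\det Q_J$ increases with $Q$ and decreases as $J$ grows.

For example, $\Pi_n\le\Pi_\infty$ implies that the two-point function of $\Lambda_n$ is at most $\Pi_n(z,z)(1-e^{-|z-w|^2})$. Hence
$$\mathbb E\,\#\big\{\{z,w\}\subset\Lambda_n:0<|z-w|^2\le t\big\}\le nt^2/4.\tag{4}$$
We recall too that $\Lambda_n\subset D(0,(1+\delta)\sqrt n)$ with high probability for each fixed $\delta>0$ [12].

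**Lemma 3.1.** *The determinantal processes with trace-class kernels $Q,Q'$ are at total variation distance at most $\|Q-Q'\|_1(1+\operatorname{tr}Q+\operatorname{tr}Q')$.*

*Proof.* For ordered kernels, (D1) bounds the distance by the difference of the traces. Put $\delta=\|Q-Q'\|_1$ and apply this bound along the chain
$$Q,\quad \frac Q{1+\delta},\quad\frac{Q+(Q'-Q)_+}{1+\delta},\quad\frac{Q'}{1+\delta},\quad Q'.\qquad∎$$

This lemma lets us work on a finite set. Partition the plane into square *boxes* of side $n^{-10}$. Let $V$ be the set of centers of the boxes contained in $D_n$, and put $\omega=(1-n^{-4})n^{-20}/\pi$. Attach to each $x\in V$ an independent uniform point of its box. For $X\subset V$, write $\widetilde X$ for the set of attached points.

On $D_n$ we have $|\nabla\varphi_k|\ll\sqrt n$ for $k<n$. Freezing each $\varphi_k$ at the centers therefore changes the restriction of $\Pi_n$ to the boxes by $O(n^{-8})$ in trace norm. It follows that the matrix $\omega\Pi_n$ on $V$ is a positive contraction. As a step kernel, it is within $O(n^{-3})$ of that restriction in trace norm. If $X_0$ is its determinantal process, Lemma 3.1 gives
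$$d_{\rm TV}\big(\widetilde X_0,\ \Lambda_n\cap\{\text{boxes of }V\}\big)=O(n^{-2}).\tag{5}$$

The next lemma is a form of Edmonds' greedy theorem for polymatroids [6].

**Lemma 3.2.** *Let $X$ be a random subset of a finite set $T$. Let $\nu$ be a measure with $\nu(B)\le\mathbb P(X\cap B\ne\emptyset)$ for all $B\subset T$. Then there is a random list of distinct elements of $T$, independent of $X$, such that each $x$ is the first listed element belonging to $X$ with probability $\nu(\{x\})$.*

*Proof.* Each deterministic list, possibly empty, gives a vector $\sigma$ of such probabilities. Given $f:T\to\mathbb R$, list the points with $f>0$ in decreasing order of $f$. For this list,
$$\int f\,d\sigma=\int_0^\infty\mathbb P(X\cap\{f>t\}\neq\emptyset)\,dt\ge\int f\,d\nu.$$
So no hyperplane strictly separates $\nu$ from the convex hull of the vectors $\sigma$. ∎

**Lemma 3.3.** *Let $Y_1,\dots,Y_K$ be independent, and let $Q_1,\dots,Q_N$ be disjoint Borel sets. Put*
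$$s_i=\sum_j\mathbb P(Y_j\in Q_i)-\max_j\mathbb P(Y_j\in Q_i),\qquad s=\sum_is_i.$$
*The probability that no $Q_i$ contains two of the $Y_j$ is at most $\exp(-s^2/(8N+4s))$.*

*Proof.* Fix $i$ and let $y=s_i/2$. Assigning each index in turn to the lighter of two groups, we obtain two groups that each give mass at least $y$ to $Q_i$. So $Q_i$ contains at most one point with probability at most
$$1-(1-e^{-y})^2\le(1+y)e^{-y}\le\exp\Big(-\frac{s_i^2}{8+4s_i}\Big).$$
Occupancy numbers of independent points are negatively associated [5], so these bounds may be multiplied. Jensen's inequality finishes the proof. ∎

The last tool is the upper bound of [1], expressed in terms of $\tau$.

**Lemma 3.4.** *Fix a bounded open set $\Omega$. As $r\to\infty$, uniformly over translates $z+r\Omega\subset D(0,\sqrt n-\log n)$,*
$$\mathbb P(\Lambda_n\cap(z+r\Omega)=\emptyset)\le e^{-(\tau(\Omega)/4-o(1))r^4}+O(n^{-2}).$$

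*Proof.* By Lemmas 3.1 and A.1(i), we may replace $\Lambda_n$ by $\Lambda_\infty$ and then take $z=0$. By scaling, assume $\Omega\subset D(0,1)$. Fix $v\in C_c^\infty(\Omega)$ and an open set $\Omega'\Subset\Omega$ containing its support. For $N=\lfloor r^2\rfloor$ and $r$ large, (D1) bounds the hole probability by $\mathbb P(\Lambda_N\cap\sqrt N\Omega'=\emptyset)$.

By [1, Lemma 2], this is at most $\exp(-N^2(\inf I-o(1)))$. Here the infimum is over compactly supported probability measures with $\mu(\Omega')=0$, and
$$I(\mu)=\int|z|^2d\mu+\mathcal E(\mu)-\frac34,\qquad\mathcal E(\sigma)=-\iint\log|z-w|\,d\sigma\, d\sigma.$$
Expanding about $\mu_{\rm disk}$ and applying Cauchy–Schwarz in the Dirichlet space gives
$$I(\mu)\ge\mathcal E(\mu-\mu_{\rm disk})\ge\frac{2(\int v\,dA)^2}{\int|\nabla v|^2dA}.$$
Now optimize over $v$. ∎

### 3.2. Proof of Theorem 1.2

We first prove part (2). Cover $D(0,2\sqrt n)$ by $N=O(Kn^{3/4})=o(K^2)$ disjoint squares of side $(n^{1/4}/K)^{1/2}$. By (4), with high probability these squares contain $\Lambda_n$ and none contains two eigenvalues. If the common law of the points gives their union mass less than $1/2$, then with high probability some point falls outside it. Otherwise $s\ge(K-1)/2$ in Lemma 3.3, and with high probability two points share a square. This proves (2).

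For part (1), monotonicity in $K$ lets us assume $c>0$. Fix $\eta\in(0,1/2)$ and set
$$p=\frac{K+K^{2/3}}n,\qquad\theta=\frac{c^4}2,\qquad\gamma=(1-\eta)^4,\qquad R=\log^4n.$$
Let $X\subset X_0$ be obtained by deleting points independently with probability $\eta$. Its kernel is $M=(1-\eta)\omega\Pi_n$. Let $Z_0$ be the Bernoulli subset of $V$ with $\mathbb P(Z_0=H)\propto(p\omega)^{|H|}$. Then $\widetilde Z_0$ is within $o(1)$, in total variation, of a Poisson process of intensity $p\,dA$ on $D_n$. We will embed a modification of $Z_0$ in $X$, one cluster at a time.

Join two points of $V$ if their distance is at most $R$. Call $x$ an *edge point* if $|x|>\sqrt n-\log n$. A connected set $S$ is *admissible* if one of the following holds:

- $|S|=1$;
- $|S|=2$, and either $S$ has no edge point or its diameter is at least $1/\log n$;
- $|S|\in\{3,4\}$, $S$ has no edge point, all squared distances in $S$ are at least $n^{-0.3}$, and their product is at least $n^{-0.6}$.

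A subset of $V$ is *good* if all its components are admissible. Define
$$W(S)=\prod_{\{x,y\}\subset S}\min\Big\{1,\frac{\gamma|x-y|^2}{p^2}\Big\},\qquad g(S)=\frac{(p\omega)^{|S|}W(S)}{\det M_S},$$
where the product is over unordered pairs of distinct points.

**Lemma 3.5.** *The following hold for large $n$, with uniform error terms.*

(a) *$Z_0$ is good with high probability.*

(b) *If $S$ is admissible, then $g(S)\le1-\eta$, and $g(J)=o(1)$ for $\emptyset\ne J\subsetneq S$.*

(c) *If $Y$ is good with components $S_1,\dots,S_k$, then $M_Y\ge(1-o(1))\bigoplus_iM_{S_i}$.*

*Proof.* (a) Recall that $p$ is of order $n^{-1/4}$. The table lists connected configurations and, up to constants, their expected numbers in $Z_0$.

| Configuration | Expected number |
|---|---|
| five points | $np^5R^8$ |
| three points, one an edge point | $\sqrt n(\log n)p^3R^4$ |
| two points closer than $1/\log n$, one an edge point | $\sqrt n\,p^2/\log n$ |
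| three points with a squared distance below $n^{-0.3}$ | $n^{0.7}p^3R^2$ |
| three points with all squared distances below $2n^{-0.15}$ | $n^{0.7}p^3$ |
| four points with a squared distance below $n^{-0.1}$ | $n^{0.9}p^4R^4$ |

Each entry is $o(1)$, and every inadmissible component contains one of these configurations. For triples, this uses the fact that the two longest sides of a triangle differ by a factor of at most two.

(b) Write $\rho(J)=\det(\Pi_n)_J$, so that $g(J)=(p/(1-\eta))^{|J|}W(J)/\rho(J)$. We apply Lemma A.1. Singletons have $\rho\ge1/3$. Admissible pairs with an edge point have $\rho\gg\log^{-2}n$. Inside an admissible triple or quadruple, pairs have $\rho\gg n^{-0.3}$, and larger subsets have $\rho\ge n^{-0.6-o(1)}$. In all these cases $g=o(1)$.

It remains to treat a pair with no edge point, at squared distance $s\ge n^{-20}$. Here $\rho\ge(1-o(1))\min\{s,p\}$, while $p^2W\le\gamma\min\{s,p\}$. Hence $g\le(1-\eta)^2+o(1)$.

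(c) Consider the entries of $(\Pi_n)_Y$ that join edge points in different components. For $t\ge R$, only $O(t/R)$ edge points of $Y$ lie within distance $t$ of a given one. By Lemma A.1(ii), these entries form a matrix with row sums $O(\log n/R)=O(\log^{-3}n)$. The diagonal blocks on which this matrix acts have smallest eigenvalue $\gg\log^{-2}n$.

All other entries outside the diagonal blocks are $O(e^{-(\log n)^2/2})$. They are negligible, because $|V|\le n^{22}$ and every block has smallest eigenvalue at least $n^{-21}$. ∎

Let $Z$ be the random subset of $V$ with
$$\mathbb P(Z=H)\propto(p\omega)^{|H|}\,W(H)\,\mathbf 1\{H\text{ is good}\}.$$

**Lemma 3.6.** *For large $n$, there is a coupling in which $Z\subset X$ almost surely.*

The proof adapts the sequential thinning idea of [13], and the use of negative association in [15], to overlapping clusters.

*Proof.* Enumerate the admissible sets as $S_1,S_2,\dots$, and let $\chi_i$ be the indicator that $S_i$ is a component of $Z$. Deleting the component $S_i$ is an injective operation. It preserves goodness and all other components, and it divides the weight by $(p\omega)^{|S_i|}W(S_i)$. Therefore
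$$\alpha_i:=\mathbb P(\chi_i=1\mid\chi_1,\dots,\chi_{i-1})\le g(S_i)\det M_{S_i}.$$

We construct a copy $(\chi_i')$ of $(\chi_i)$ from $X$. Given the history $\chi'_1,\dots,\chi'_{i-1}$, evaluate $\alpha_i$ at this history, and let $\beta_i$ be the conditional probability that $S_i\subset X$. Put $h_i=\alpha_i/\beta_i$, or $h_i=0$ if $\alpha_i=0$. Set $\chi_i'=1$ exactly when $S_i\subset X$ and a fresh coin with success probability $h_i$ succeeds. We show by induction that
$$\alpha_i>0\quad\Longrightarrow\quad\beta_i\ge(1-\eta)\det M_{S_i}.\tag{6}$$
This gives $h_i\le g(S_i)/(1-\eta)\le1$. The construction is then legitimate and has the required law, which proves the lemma.

Fix a history with $\alpha_i>0$. Write $S=S_i$, and let $Y$ be the union of the sets already selected. Then $Y\cup S$ is good and has $S$ as a component. Given the history, the law of $X$ is $\mathbb P^Y:=\mathbb P(\cdot\mid Y\subset X)$ tilted by the decreasing function
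$$F(X)=\prod_{l<i:\ \chi_l'=0}\big(1-h_l\mathbf 1\{S_l\subset X\}\big).$$
Factor $F=F_0F_1$, where $F_1$ collects the terms with $S_l\cap S\neq\emptyset$. Let $\mathbb P^*$ be $\mathbb P^{Y\cup S}$ tilted by $F_0$. Using $F\le F_0$, then (D2), and then Lemma 3.5(c), we get
$$\beta_i\ge\frac{\mathbb E^Y[\mathbf 1\{S\subset X\}F_0]}{\mathbb E^YF_0}\,\mathbb E^*F_1\ge\mathbb P^Y(S\subset X)\,\mathbb E^*F_1\ge(1-o(1))\det M_S\;\mathbb E^*F_1.$$
It is thus enough to prove
$$\sum_{l<i:\ S_l\cap S\ne\emptyset}h_l\,\mathbb P^*(S_l\subset X)=o(1).\tag{7}$$

For a term of this sum, put $J=S_l\cap(Y\cup S)$ and $B=S_l\setminus J$. If $B=\emptyset$, connectedness forces $S_l\subsetneq S$. There are at most $14$ such terms, and each is $o(1)$ by Lemma 3.5(b).

Suppose $B\ne\emptyset$, and let $L=M(I-M)^{-1}\le M/\eta$. As in [8], compare each configuration containing $B$ with the one obtained by deleting $B$. Since $F_0$ is decreasing, (D3) and monotonicity of Schur complements give
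$$\mathbb P^*(B\subset X)\le\frac{\det L_{J\cup B}}{\det L_J}\le\eta^{-3}\frac{\det M_{S_l}}{\det M_J}.$$
We have $h_l\le2g(S_l)$ by induction, and $W(S_l)\le W(J)$. Also $g(J)\le2$ by Lemma 3.5(b) and (c). Hence
$$h_l\,\mathbb P^*(S_l\subset X)\le4\eta^{-3}(p\omega)^{|B|}.$$
Both $J$ and $B$ lie within distance $3R$ of $S$. Since $Y\cup S$ is good, there are $O(1)$ choices for $J$. The sum of $(p\omega)^{|B|}$ over all possible $B$ is $O(pR^2)=o(1)$. This proves (7), and with it (6). ∎

We now complete the proof of part (1).

*The lower bound.* The values $|x-y|^2/p^2$, taken over pairs in $Z_0$, converge to a Poisson process of intensity $\theta\,dx$ on $[0,\infty)$. The same holds for $K$ independent uniform points of $D_n$. This is the classical Poisson limit for short distances [20]; the expected number of values below $x$ is asymptotic to $np^4x/2$.

Consequently $W(Z_0)$ converges in law to $\Xi_{\theta/\gamma}$, whose mean is $e^{-\theta/(2\gamma)}$. By Lemma 3.5(a),
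$$1-d_{\rm TV}(Z,Z_0)\to\Psi(\theta/\gamma).$$
A Poisson process of intensity $p\,dA$ on $D_n$ consists of the first Poisson$(K+K^{2/3})$ terms of a sequence of independent uniform points. With high probability it includes the first $K$. Lemma 3.6 and (5) now give $\liminf P_n\ge\Psi(\theta/\gamma)$. Let $\eta\to0$.

*The upper bound.* For a finite set $H$, let $\mathcal G(H)$ be the collection of values $|x-y|^2/p^2\le1$ over pairs in $H$. We first note that $\mathcal G(\Lambda_n)$ converges to a Poisson process of intensity $\theta x\,dx$ on $[0,1]$. This is the smallest gap limit of Shi and Jiang [18], and it also follows from our coupling, as we now explain.

The tilt by $W$ makes $\mathcal G(\widetilde Z)$ converge to a Poisson process of intensity $\gamma\theta x\,dx$, of total mass $\gamma\theta/2$. With high probability $\mathcal G(\widetilde Z)\subset\mathcal G(\Lambda_n)$, and by (4) the latter has expected size at most $\theta/2+o(1)$. By Fatou's lemma, the two differ with probability at most $(1-\gamma)\theta/2+o(1)$. Letting $\eta\to0$ gives the claim.

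Let $\mathcal A$ be the family of sets $H$ for which the product of the elements of $\mathcal G(H)$ is less than $e^{-\theta/2}$. This family is increasing. So if $U$ is the set of $K$ independent uniform points, every coupling satisfies
$$\mathbb P(U\subset\Lambda_n)\le\mathbb P(U\notin\mathcal A)+\mathbb P(\Lambda_n\in\mathcal A).$$
On $[0,1]$, the Poisson law of intensity $\theta x\,dx$ has density $e^{\theta/2}\Xi_\theta$ with respect to that of intensity $\theta\,dx$. The right side therefore tends to
$$\mathbb P(e^{\theta/2}\Xi_\theta\ge1)+\mathbb E\big[e^{\theta/2}\Xi_\theta;\ e^{\theta/2}\Xi_\theta<1\big]=\Psi(\theta).\qquad∎$$

### 3.3. Proof of Theorem 1.3

**The constant.** The inequality $\tau\le A^2$ gives $\kappa\le1$. For a regular hexagon $H$ of inradius $\varrho$, take $v=1-\|z\|_H^2\in H_0^1(H)$, where $\|\cdot\|_H$ is the norm with unit ball $H$. Then $\int v\,dA=A(H)/2$ and $\int|\nabla v|^2dA=2A(H)/\varrho^2$. Hence
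$$\tau(H)\ge A(H)\varrho^2=\frac{\pi}{\sqrt{12}}A(H)^2.$$
Packing small hexagons into the square gives $\kappa\ge(\pi/\sqrt{12})^{1/2}$.

We also need the following consequence of the definition of $\kappa$.

> **(P)** If $a/\sqrt t\to\infty$, a disk of area $a$ contains at most $(\kappa+o(1))a/\sqrt t$ disjoint open sets with $\tau\ge t$.

To see this, circumscribe a square about the disk. Fill the rest of the square, up to area $o(a)$, with copies of a nearly optimal pattern, dilated so that $\min_j\tau(\Omega_j)=t$. This places almost $\kappa/\sqrt t$ sets per unit area outside the disk. The whole square holds at most $\kappa/\sqrt t$ sets per unit area, and (P) follows by subtraction.

**Proof of part (2).** Fix a small $\delta>0$. Let $Q_1,\dots,Q_N$ be the half-open squares of a grid of mesh $n^{-1/4}/\log n$ that meet $D(0,(1+\delta)\sqrt n)$. Then $N\ll n^{3/2}\log^2n$. By (4), with high probability these squares contain $\Lambda_n$ and none contains two eigenvalues.

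Let $Y_1,\dots,Y_K$ be arbitrary independent points, and define $s$ as in Lemma 3.3. If $s\ge n^{3/4}\log^2n$, then with high probability two of them share a square, and we are done. Assume from now on that $s<n^{3/4}\log^2n$.

Assign each square to an index $j$ that maximizes $\mathbb P(Y_j\in Q_i)$, and let $T_j$ be the union of the squares assigned to $j$. Call $j$ *displaced* if $Y_j\in\bigcup_iQ_i\setminus T_j$. The expected number of displaced indices is $s$, so with high probability there are at most $n^{3/4}\log^3n$ of them. On the other hand, if every $Y_j$ is an eigenvalue and $\Lambda_n\subset\bigcup_iQ_i$, then each $j$ with $T_j\cap\Lambda_n=\emptyset$ is displaced.

The sets $T_j$ are disjoint, and hence so are the sets $T_j^\circ$. At most $2\delta n/\sqrt{\log n}$ indices have $A(T_j)>\sqrt{\log n}/\delta$. By (P), at most $(\kappa+O(\delta))n/\sqrt{\log n}$ indices have $\tau(T_j^\circ)\ge(1-\delta)\log n$. If $\delta$ is small in terms of $\varepsilon$, at least $\varepsilon n/(2\sqrt{\log n})$ indices have neither property. For each of them, Theorem 1.6 gives
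$$\mathbb P(T_j\cap\Lambda_n=\emptyset)\ge n^{-(1-\delta)/4-o(1)}.$$

The number of sets $T_j$ containing no eigenvalue therefore has mean at least $n^{3/4+\delta/4-o(1)}$. By (D2), its variance is at most its mean. With high probability it exceeds $n^{3/4}\log^3n$, so the $Y_j$ cannot all be eigenvalues. The estimates are uniform in the laws and in the coupling, which proves (2).

**Proof of part (1).** Fix a small $\delta>0$. Choose disjoint open sets $\Omega_1,\dots,\Omega_m$ in a square of area one with $m\min_j\sqrt{\tau(\Omega_j)}>\kappa-\delta$. Since $\tau$ is defined through compactly supported functions, we may assume that their closures are disjoint and lie in the interior of the square. Constants below may depend on $\delta$ and on this pattern.

Dilate the pattern by the factor $r$ given by
$$r^4\min_j\tau(\Omega_j)=(1+\delta)\log n,$$
and repeat it periodically. The annulus $2\delta\sqrt n\le|z|\le(1-\delta)\sqrt n$ contains at least $(\kappa-C_0\delta)n/\sqrt{\log n}$ of the resulting cells, with $C_0$ absolute. For small $\delta$ we can therefore select $K$ of them.

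Let $T_j\subset V$ be the set of centers of the boxes meeting the $j$th cell. These sets have diameter $O(r)$ and mutual distances $\gg r$, and $\omega|T_j|$ is of order $r^2$. For the rest of the proof, put $X=X_0$, $M=\omega\Pi_n$ and $q=n^{-1/4-\delta/8}$.

**Lemma 3.7.** *Let $Y\subset\bigcup_{i\ne j}T_i$ have at most one point in each $T_i$. For large $n$, uniformly in $j$ and $Y$, every $B\subset T_j$ satisfies*
$$\mathbb P^Y(X\cap B\ne\emptyset)\ge(1-q)\frac{|B|}{|T_j|}.$$

*Proof.* Write $T=T_j$. By Lemma A.1(i), on the cells we have $|\Pi_n(x,y)|\le e^{-|x-y|^2/2}+e^{-\delta^2n/2}$ and $\Pi_n(x,x)=1-o(1)$. The separation of $Y$ then gives $(\Pi_n)_Y\ge I/2$. So the conditioned kernel on $T$ satisfies
$$M_T^Y\ge M_T-\sum_{y\in Y}v_yv_y^*,\qquad v_y=\sqrt{2\omega}\,\Pi_n(\cdot,y)|_T.$$
In particular its diagonal entries lie in $[\omega/2,\omega]$. Moreover,
$$\|v_y\|^2\ll r^2\big(e^{-\operatorname{dist}(y,T)^2}+e^{-\delta^2n}\big).$$

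The restriction of $\Pi_\infty$ to a disk of area $t$ has norm $1-e^{-t}$. Since $r^2=O(\sqrt{\log n})$ and the discretization error is $O(n^{-3})$, we have $I-M_T\ge e^{-Cr^2}I$. Hadamard's inequality now yields
$$\det(I-M_T^Y)\le\det(I-M_T)\prod_{y\in Y}\big(1+e^{Cr^2}\|v_y\|^2\big)\le e^{O(r^2)}\det(I-M_T),$$
where we used that only $O(k^2)$ points of $Y$ are within distance $kr$ of $T$. By (5) and Lemma 3.4,
$$\mathbb P^Y(X\cap T=\emptyset)\le n^{-(1+\delta)/4+o(1)}\le q/2.$$

Put $a=\omega|T|$, which tends to infinity, and $\beta=|B|/|T|$. If $\beta\le1/2$, then (D3) gives $\mathbb P^Y(X\cap B\neq\emptyset)\ge1-e^{-a\beta/2}\ge\beta$.

Suppose $\beta>1/2$. Conditioning on one more point subtracts a positive contraction of rank one from the kernel, so it lowers the trace by at most one. Therefore
$$\begin{aligned}\mathbb P^Y(X\cap B=\emptyset)&\le\frac q2+\sum_{x\in T\setminus B}\mathbb P^Y(x\in X)\,\mathbb P^{Y\cup\{x\}}(X\cap B=\emptyset)\\&\le\frac q2+(1-\beta)ae^{1-a/4}\le q\beta+1-\beta.\qquad∎\end{aligned}$$

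We now choose $Z_j\in(X\cap T_j)\cup\{*\}$ for $j=1,\dots,K$ in turn. At step $j$ we draw a random list in $T_j$, and let $Z_j$ be its first element belonging to $X$, or $*$ if there is none.

Condition on the earlier lists and outputs. The law of $X$ is then $\mathbb P^Y(\cdot\mid X\cap E=\emptyset)$, where $Y$ consists of the points selected so far and $E\subset\bigcup_{i<j}T_i$ consists of the points examined and found vacant. By (D2), conditioning on $X\cap E=\emptyset$ can only increase the probability that $X$ meets a set $B\subset T_j$.

By Lemmas 3.7 and 3.2, we can therefore choose the law of the list so that $Z_j$ equals $*$ with conditional probability $q$ and is otherwise uniform on $T_j$. This conditional law does not depend on the past. Hence $Z_1,\dots,Z_K$ are exactly independent. When $Z_j\ne *$, let $Y_j\in\widetilde X$ be the point attached to $Z_j$.

The number of remaining indices has mean $qK=o(qn)$, so with high probability it is at most $qn$. We place these points in $\mathcal C=D(0,\delta\sqrt n)$. Independently of everything so far, take a copy $\Lambda_n'$ of $\Lambda_n$ together with an infinite sequence of independent uniform points of $D_n$. By Theorem 1.2, the two can be coupled so that the first $\lfloor n^{3/4}/\log n\rfloor$ terms lie in $\Lambda_n'$ with high probability.

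The terms falling in $\mathcal C$ are independent and uniform on $\mathcal C$. With high probability the first $\lceil qn\rceil$ of them lie in $\Lambda_n'$. Assign these terms, in order, to the indices with $Z_j=*$.

The points $Y_1,\dots,Y_K$ are now independent and almost surely distinct, with
$$Y_j\sim(1-q)\,\mathrm{Unif}(\text{boxes of }T_j)+q\,\mathrm{Unif}(\mathcal C).$$
With high probability they all belong to the union of $\Lambda_n'\cap\mathcal C$ and the restriction of $\widetilde X$ to the boxes of the $T_j$.

Finally, the blocks of $\Pi_n$ between $\mathcal C$ and these boxes have rank at most $n$ and exponentially small entries. By Lemma 3.1 and (5), the union above is within $o(1)$, in total variation, of the restriction of a single copy of $\Lambda_n$ to the same region. Dividing by $\sqrt n$ completes the proof. ∎

## Appendix A. Kernel estimates

For $z\in D_n$, write $d(z)=\sqrt n-|z|$. Recall that $|\Pi_\infty(z,w)|=e^{-|z-w|^2/2}$ and $R=\log^4n$.

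**Lemma A.1.** *For large $n$ and $z,w\in D_n$, the following hold.*

(i) *$|\Pi_\infty(z,w)-\Pi_n(z,w)|\le e^{-(d(z)^2+d(w)^2)/2}$, and $1/3\le\Pi_n(z,z)\le1$.*

(ii) *If $d(z),d(w)<\log n$ and $|z-w|\ge2\log n$, then $|\Pi_n(z,w)|\le5/|z-w|$.*

(iii) *If $|z|,|w|\ge\sqrt n/2$ and $0<|z-w|\le R$, then $\det(\Pi_n)_{\{z,w\}}\gg\min\{1,|z-w|^2\}$.*

(iv) *If $|S|\le4$ and $\operatorname{diam}S\le3R$, then $\det(\Pi_\infty)_S\gg R^{-12}\prod_{\{x,y\}\subset S}|x-y|^2$.*

*Proof.* (i) The quantity $1-\Pi_n(z,z)$ is the probability that a Poisson variable of mean $|z|^2$ is at least $n$. It is at most $e^{-d(z)^2}$ by Chernoff's bound, and at most $1/2+o(1)$ by the central limit theorem. Now apply Cauchy–Schwarz to the sum over $k\ge n$.

(ii) The numbers $|\varphi_k(z)\varphi_k(w)|$ decrease for $k\ge n$, and the first is at most $n^{-1/2}$. With $\sigma=z\bar w/|zw|$, summation by parts gives
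$$|\Pi_\infty(z,w)-\Pi_n(z,w)|\le\frac2{\sqrt n\,|1-\sigma|}.$$
The claim follows because $|z-w|\le\log n+\sqrt n\,|1-\sigma|$.

(iii) Assume $|z|\le|w|$ and put $\zeta=z/w$. By Cauchy–Binet, the determinant equals
$$\sum_{0\le j<k<n}|\varphi_j(z)|^2|\varphi_k(w)|^2|1-\zeta^{k-j}|^2.$$
Let $m=\lfloor\sqrt n/(10\max\{1,|z-w|\})\rfloor$. Then $m|1-\zeta|\le1/5$. Hence, for every $l\ge0$,
$$|1-\zeta^l|+|1-\zeta^{l+m}|\ge|1-\zeta^m|\ge\frac m2|1-\zeta|\gg\min\{1,|z-w|\}.$$
Take $j\in[|z|^2-4\sqrt n,\,|z|^2-3\sqrt n]$ and $k\in[|w|^2-2\sqrt n,\,|w|^2-\sqrt n]$. By Stirling's formula, each of $|\varphi_j(z)|^2$, $|\varphi_k(w)|^2$ and $|\varphi_{k+m}(w)|^2$ is $\gg n^{-1/2}$. So one of the terms indexed by $(j,k)$ and $(j,k+m)$ is $\gg n^{-1}\min\{1,|z-w|^2\}$. There are $\gg n$ choices of $(j,k)$, and each term is used at most twice.

(iv) Add the points of $S$ one at a time. By translation invariance, we may assume the new point is $0$. If $J$ is the set of earlier points, the determinant is multiplied by the maximum of $|F(0)|^2/\int|F|^2e^{-|z|^2}dA$ over entire functions $F$ vanishing on $J$. The choice $F(z)=\prod_{y\in J}(z-y)$ shows that this factor is $\gg R^{-2|J|}\prod_{y\in J}|y|^2$. ∎

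## References

1. K. Adhikari and N. K. Reddy, Hole probabilities for finite and infinite Ginibre ensembles, *Int. Math. Res. Not.* (2017); arXiv:1604.08363.
2. R. Berman, Bergman kernels and local holomorphic Morse inequalities, *Math. Z.* 248 (2004).
3. S.-S. Byun and P. J. Forrester, *Progress on the Study of the Ginibre Ensembles*, Springer (general background).
4. G. Dubach, Powers of Ginibre eigenvalues, *Electron. J. Probab.* 23 (2018).
5. D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, *Random Structures Algorithms* 13 (1998).
6. J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and their Applications*, Gordon and Breach, 1970.
7. G. Fioravanti, N. Soave and G. Tortone, Optimal partition and segregation problems driven by torsional rigidity, arXiv:2606.25912.
8. H.-O. Georgii and H. J. Yoo, Conditional intensity and Gibbsianness of determinantal point processes, *J. Stat. Phys.* 118 (2005).
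9. J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, *J. Math. Phys.* 6 (1965).
10. A. Goldman, The Palm measure and the Voronoi tessellation for the Ginibre process, *Ann. Appl. Probab.* 20 (2010).
11. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Determinantal processes and independence, *Probab. Surv.* 3 (2006).
12. E. Kostlan, On the spectra of Gaussian matrices, *Linear Algebra Appl.* 162–164 (1992).
13. T. M. Liggett, R. H. Schonmann and A. M. Stacey, Domination by product measures, *Ann. Probab.* 25 (1997).
14. R. Lyons, Determinantal probability: basic properties and conjectures, *Proc. ICM 2014*; arXiv:1406.2707.
15. R. Lyons and J. E. Steif, Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination, *Duke Math. J.* 120 (2003).
16. S. O'Rourke and N. Williams, Partial linear eigenvalue statistics for non-Hermitian random matrices, arXiv preprint (2019).
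17. G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*, Princeton University Press, 1951.
18. D. Shi and Y. Jiang, Smallest gaps between eigenvalues of random matrices with complex Ginibre, Wishart and universal unitary ensembles, arXiv:1207.4240.
19. T. Shirai, Large deviations for the fermion point process associated with the exponential kernel, *J. Stat. Phys.* 123 (2006).
20. B. Silverman and T. Brown, Short distances, flat triangles and Poisson limits, *J. Appl. Probab.* 15 (1978).
21. G. Talenti, Elliptic equations and rearrangements, *Ann. Scuola Norm. Sup. Pisa* 3 (1976).
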